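# Short Modal Rules Can Require Exponentially Tall Decision Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rule sets and decision trees are the two basic models of symbolic classification. In propositional logic, rules of size $k$ that never assign two classes to the same instance can be replaced by a decision tree of height $O(k^2)$. We show that this fails in basic modal logic. We construct rules of size $k$ that assign exactly one class to every Kripke model, and for which every equivalent modal decision tree has height $2^{\Omega(k/\log k)}$. These rules use exponentially many letters; with one letter we obtain $2^{\Omega(\sqrt{k/\log k})}$. The bounds hold even for trees that test arbitrary formulas and pay for their size. For such trees we prove that, at modal depth $d$, a cost of $k^{O(d^2)}$ times the logarithm of the alphabet size is enough, and that the exponent must grow with $d$. If the rules may leave instances unclassified, the worst-case cost is $k^{\Theta(k)}$, already at modal depth four.

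**Keywords:** Decision trees · Rule-based classification · Modal logic · Lower bounds

## 1 Introduction

A symbolic classifier must assign a class to an instance, and it must give a reason for doing so. Rule sets favour the second task: one short rule explains a classification, but it may have to be found among exponentially many. Decision trees favour the first, since each test tells us which one to make next.

In propositional logic there is little to choose between the two. If every instance is classified by a rule of size at most $k$, and the rules of the two classes never conflict, then there is an equivalent decision tree of height at most $k^2$. This is the classical bound of decision tree depth by certificate complexity, due to Blum and Impagliazzo [4] and, independently, to Hartmanis and Hemachandra and to Tardos (see [5]). It does not depend on the number of rules or letters, and its proof also works when some instances satisfy no rule.

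Della Monica, Pagliarini, Sciavicco, and Stan [9] introduced *modal decision trees*, which classify Kripke models. They proved that these trees are *correct* (each instance receives exactly one class) and *efficient* (that class is found in time polynomial in the height and in the instance). They also proposed a modal generalization of rule-based systems and ensembles; see [13, 14] for later work on rules. It is then natural to ask whether efficiency extends from trees to all correct sets of modal rules, as it does in the propositional case.

In this paper, we show that it does not. We allow a tree to test any modal formula, and we charge it the total size of the formulas tested in a run. The table gives the worst-case cost for rules of size $k$ over an alphabet $\mathcal P$. *Conflict-free* rules assign at most one class to each instance.

| rule sets | lower bound | upper bound |
|---|---|---|
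| correct | $2^{\Omega(k/\log k)}$ | $k^{O(k)}$ |
| correct, one letter | $2^{\Omega(\sqrt{k/\log k})}$ | $2^{O(k)}$ (test every rule) |
| correct, fixed modal depth $d\ge2$ | $\Omega((k/\log k)^{d-1})$, with $k^{O(d)}$ letters | $k^{O(d^2)}\log(\lvert\mathcal P\rvert+1)$ |
| conflict-free | $k^{\Omega(k)}$, at modal depth 4 | $k^{O(k)}$ |

Up to a square root and a constant factor, the lower bounds apply to the height of the trees of [9]. The upper bounds are for trees with arbitrary tests.

Moshkov [12] compares rules and trees over general systems of attributes. Fortnow and Yamakami [10] show that the collapse found by Blum and Impagliazzo does not extend to higher levels of the polynomial hierarchy. In modal logic, the closest results are exponential lower bounds on the size of one formula, such as an interpolant [7] or a definition of functional dependence [11]. These do not yield exponential bounds on cost, because a tree of cost $C$ may unfold into a formula of size exponential in $C$. To our knowledge, no superpolynomial gap between rule size and cost was known for modal logic. We credit the techniques that we borrow where we use them.

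Section 2 fixes the definitions. Sections 3 and 4 treat correct and conflict-free rule sets, respectively. Section 5 applies the results to modal decision trees and forests.

## 2 Preliminaries

Formulas over a finite nonempty alphabet $\mathcal P$ are given by
$$\varphi::=\top\mid p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\Diamond\varphi,$$
with the usual abbreviations and semantics [3]. A *model*, or *instance*, is a finite Kripke model with an initial world, at which formulas are evaluated. We say that $\varphi$ *refutes* $\psi$ if $\varphi\wedge\psi$ is unsatisfiable.

The *size* $|\varphi|$ counts the occurrences of letters, $\top$, and $\Diamond$. The *depth* is the maximal nesting of $\Diamond$. Once double negations are deleted, there are $(|\mathcal P|+1)^{O(k)}$ formulas of size at most $k$.

**Definition 1 (rule set).** *A* rule set *is a finite set of formulas, called* rules*, each labeled with a class. Its* size *and* depth *are the largest size and depth of a rule. It is* conflict-free *if no model satisfies two rules of different classes. It is* correct *if, in addition, every model satisfies some rule.*

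If we take the disjunction of the rules of a class as its class-formula, this is correctness in the sense of [9, Def. 9].

**Definition 2 (formula tree, cost).** *A* formula tree *is a finite binary decision tree whose tests are formulas and whose leaves are classes. Its* cost *is the maximum, over all instances, of the total size of the tests made on the instance. It* implements *a rule set if every instance that satisfies a rule receives the class of that rule. The* cost *of a conflict-free rule set is the least cost of a formula tree that implements it.*

**Lemma 1.** *Every modal decision tree of height $h$ is equivalent to a formula tree of cost at most $4h^2$.*

*Proof.* In [9, Defs. 2, 3, 6], edges carry decisions of size at most 2. The formula of a path is $\top$ for length 0, and its decision for length 1. For a longer path it is one of
$$\lambda\wedge(\varphi_1\wedge\varphi_2),\qquad\lambda\to(\varphi_1\to\varphi_2),\qquad\Diamond(\varphi_1\wedge\varphi_2),\qquad\Box(\varphi_1\to\varphi_2).$$
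Here $\lambda$ is the first decision, and $\varphi_1,\varphi_2$ are the formulas of two pieces into which the rest of the path is cut. By induction, a path of length $i$ has a formula of size at most $3i+1$.

A run moves to the child whose path from the root has a true formula, and siblings have complementary formulas [9, Def. 7, Lemma 1]. It therefore makes at most $h$ tests, each of size at most $4h$. ∎

The upper bounds use the following decomposition. The *atoms* of $\varphi$ are the letters and the formulas $\Diamond\gamma$ that occur in it outside the scope of every $\Diamond$. A *term* of $\varphi$ is a conjunction that contains each atom once, possibly negated, with signs that make $\varphi$ propositionally true. Thus $\varphi$ is equivalent to the disjunction of its terms, of which there are at most $2^{|\varphi|}$. For a term $\sigma$, let
$$\beta_\sigma=\bigwedge\{\neg\gamma\mid\neg\Diamond\gamma\text{ is a conjunct of }\sigma\}.$$
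Then $\sigma$ implies $\Box\beta_\sigma$. We write $\Diamond\gamma\in\sigma$ for an unnegated conjunct. Both $\beta_\sigma$ and, for $\Diamond\gamma\in\sigma$, the formula $\gamma\wedge\beta_\sigma$ have size at most $|\varphi|$. The next lemma is the usual tableau step.

**Lemma 2.** *Two terms $\sigma,\sigma'$ are jointly satisfiable if and only if they give no letter opposite signs, and $\gamma\wedge\beta_\sigma\wedge\beta_{\sigma'}$ is satisfiable for every $\Diamond\gamma$ in $\sigma$ or $\sigma'$.*

*Proof.* Necessity is immediate. For sufficiency, attach a model of each such formula to a new initial world with the required letters. ∎

## 3 Correct Rule Sets

Our hard instances describe a knock-out tournament with $d$ rounds and $r$ players per match. Each player records its *rank*, the number of matches that it won, and a *key*. Every model contains either a winner or an irregularity, and both have short descriptions. Finding one of them, however, requires looking at all $r^d$ players.

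To turn this search into a classification, we adapt the *cheat sheets* of Aaronson, Ben-David, and Kothari [1]. The winner's key selects one of many sets of auxiliary letters. An instance is in class 1 if those letters certify the tournament.

Fix $r\ge2$ and $d\ge1$, and let $n=\lceil d\log_2r\rceil$ and $b=\lceil\log_2(d+1)\rceil$. We read tuples of letters as binary numbers. Equality of tuples and comparison with a constant have formulas of linear size. The alphabet consists of:

- *directions* $o_1,\dots,o_r$;
- an *address* $\bar x$ and a *key* $\bar y$ of $n$ letters each, and a *rank* $\bar z$ of $b$ letters;
- for each $0\le a<2^n$, a *sheet* made of $\bar u^a$ ($n$ letters), $\bar q^a$ ($b$ letters), and one letter $s^a$.

A world *shows* the rank and key of each successor that has the same address as itself. We use the abbreviations
$$\begin{aligned}
show(i,\theta)&=(\bar x=i)\wedge\Diamond(\bar x=i\wedge\theta),\\
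copy(\bar v,\gamma,\bar v')&=\bigwedge_t\big((v_t\to\Box(\gamma\to v'_t))\wedge(\neg v_t\to\Box(\gamma\to\neg v'_t))\big).
\end{aligned}$$
The second says that, in every successor satisfying $\gamma$, the value of $\bar v'$ is the current value of $\bar v$.

For each $a$ and $1\le j\le d$, omitting the superscript on the letters of sheet $a$, let
$$\begin{aligned}
\alpha^a_0={}&copy(\bar x,\top,\bar u)\wedge\Diamond(\bar x=\bar u)\wedge copy(\bar q,\bar x=\bar u,\bar z)\wedge\Box\big((\bar x=\bar u\wedge\bar z\ge d)\to\bar y=a\big),\\
\alpha^a_j={}&\Big(\bigwedge_{t=1}^r\Diamond o_t\Big)\wedge\Big(\bigvee_{t=1}^r\Box(o_t\to s)\Big)\wedge\Box(s\leftrightarrow\bar q\ge j)\wedge copy(\bar q,s,\bar q)\wedge\Box\alpha^a_{j-1}.
\end{aligned}$$

**Definition 3 (tournament rules).** *In the rule set $\mathcal R_{r,d}$, the rules of class 1 are the formulas $\alpha^a_d$. The rules of class 0 are the following, for all $1\le j\le d$, $1\le t\le r$, and $0\le a,i,i_1,\dots,i_r<2^n$:*

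1. $\Diamond^{d-j}\Box\neg o_t$ *(a direction is missing);*
2. $\Diamond^d(\bar x=i\wedge\Box(\bar x\ne i))$ *(a player shows nothing);*
3. $\Diamond^{d-j}\bigwedge_{t=1}^r\Diamond\big(o_t\wedge\Diamond^{j-1}show(i_t,\bar z=j-1)\big)$ *(everyone loses a match);*
4. $\Diamond^d show(i,\bar z\ge d\wedge\bar y=a)\wedge\neg\alpha^a_d$ *(a winner's sheet is wrong).*

We have $|\alpha^a_d|=O(nb+d(r+b))$, and rules of type 3 have size $O(rn)$. Hence $\mathcal R_{r,d}$ has size $O(n(r+b))$ and depth $d+1$, and it uses $r^{O(d)}$ letters.

**Lemma 3.** *The rule set $\mathcal R_{r,d}$ is correct.*

*Proof.* Call a world reachable from $w$ in exactly $j$ steps a *$j$-descendant* of $w$.

Suppose that a model satisfies no rule of types 1–3. We claim that every $(d-j)$-descendant of its initial world has a $j$-descendant that shows a rank of at least $j$. For $j=0$, this holds because the rules of type 2 fail. For $j>0$, the failure of type 1 gives a successor in every direction. By induction, each of these has a $(j-1)$-descendant that shows a rank of at least $j-1$. By the failure of type 3, one of these ranks exceeds $j-1$.

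For $j=d$, the claim gives a $d$-descendant that shows a rank of at least $d$ together with some key $a$. So $\alpha^a_d$ or a rule of type 4 holds, and every model satisfies a rule.

To exclude conflicts, we first prove:

$(*)$ If $w$ satisfies $\alpha^a_j$ and a $j$-descendant of $w$ shows a rank $e\ge j$, then $\bar q^a=e$ at $w$.

For $j=0$, this follows from the first and third conjuncts of $\alpha_0^a$. For $j>0$, the next world on the path to that descendant satisfies $\alpha^a_{j-1}$, so it has $\bar q^a=e$ by induction. Since $e\ge j$, it satisfies $s^a$, and the $copy$ conjunct gives $\bar q^a=e$ at $w$.

Now let a model satisfy $\alpha^a_d$. Every $(d-j)$-descendant of its initial world satisfies $\alpha^a_j$, which excludes types 1 and 2. If a rule of type 3 held, then by $(*)$ some world satisfying $\alpha^a_j$ would have, in every direction, a successor with $\bar q^a=j-1$. These successors falsify $s^a$, against the second conjunct of $\alpha^a_j$. Finally, by $\alpha^a_0$, a $d$-descendant can show a rank of at least $d$ only together with the key $a$. This excludes type 4. ∎

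**Lemma 4.** *The cost of $\mathcal R_{r,d}$ is at least $r^d$.*

*Proof.* Take the complete $r$-ary tree of height $d$, in which the $t$-th child of each node satisfies $o_t$. Call its leaves *players*, and give them the addresses $0,\dots,r^d-1$.

A *blank instance* is obtained by choosing a rank $e_i$ and a key $a_i$ for each player $i$. The player then receives its own dead-end successors, each carrying a triple (address, rank, key). There is one for $(i,e_i,a_i)$, and one for every triple whose address differs from $i$. All other letters are false, and the initial world is the root. Since no $s^a$ is true anywhere, a blank instance falsifies every $\alpha^a_d$. By Lemma 3, it has class 0.

Given $\Diamond\theta$, let $H$ be the set of triples whose dead-end world satisfies $\theta$. Say that $\Diamond\theta$ *inspects* player $i$ if $H$ is nonempty and all its members have address $i$. It inspects at most one player. If it does not inspect $i$, then either $H$ is empty or $H$ contains a triple with another address. In both cases, its truth value at $i$ does not depend on $(e_i,a_i)$.

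Suppose that two blank instances agree on all players inspected by subformulas of $\psi$. Then they agree on every subformula of $\psi$ at every player. By induction on the height, they do so at every node of the tree, and so they agree on $\psi$.

Suppose now that a formula tree of cost less than $r^d$ implements $\mathcal R_{r,d}$. We descend it while building a list of players, as in the standard adversary argument for game trees. At a test $\psi$, we append, one at a time, the unlisted players inspected by subformulas of $\psi$. When a player is appended, its key is set to 0. Its rank is set to the largest $j$ such that all players below its ancestor of height $j$ are now listed. All blank instances that extend these choices agree on $\psi$, and we follow their answer.

The tests on the resulting branch have total size less than $r^d\le2^n$. So some player is still unlisted, and some sheet $a$ has no letter in any of these tests. Complete the list by the same rule, but give the last player the key $a$. This is the only player of rank $d$. Let $I$ be the resulting blank instance, and obtain $J$ from $I$ by filling in sheet $a$:

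- at a dead-end world, $\bar u^a$ is the address of its player;
- at a node of the tree, $\bar q^a$ is the rank of the last-listed player in its subtree;
- $s^a$ holds at the nodes that have the same last-listed player as their parent.

Every player satisfies $\alpha^a_0$ in $J$. A node of height $j\ge1$ has exactly one child satisfying $s^a$. That child has the same value of $\bar q^a$ as the node, and this value is at least $j$. The other children have $\bar q^a=j-1$. By induction, nodes of height $j$ satisfy $\alpha^a_j$, so $J$ has class 1.

But $I$ and $J$ differ only on letters that do not occur on the branch. They reach the same leaf, a contradiction. ∎

The large alphabet can be removed at a small price.

**Lemma 5.** *If a correct rule set over $\mathcal P$, with $|\mathcal P|\ge2$, has size $k$ and cost $C$, then some correct rule set over one letter, with the same classes, has size $O(k\log|\mathcal P|)$ and cost at least $C/2$.*

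*Proof.* Let $g$ be the letter. Give each $p\in\mathcal P$ a distinct binary code of length $\lceil\log_2|\mathcal P|\rceil$, and let $K_p$ be a path that spells this code with $g$. There is a formula $\chi_p$ of size $O(\log|\mathcal P|)$ that holds in $K_p$ and in no other $K_{p'}$. Translate the rules by
$$p^*=\Box(g\to\Diamond\chi_p),\qquad(\Diamond\varphi)^*=\Diamond(\neg g\wedge\varphi^*),$$
commuting with the Boolean connectives.

Any model over $\{g\}$ induces one over $\mathcal P$: keep the edges into worlds that falsify $g$, and make $p$ true where $p^*$ was true. The former satisfies $\varphi^*$ exactly when the latter satisfies $\varphi$. Hence the translated rule set is correct.

Conversely, given $I$ over $\mathcal P$, build $I^*$ as follows. Make $g$ false at the old worlds, and add the paths $K_p$. Add a world $v$ that sees the initial worlds of all these paths, and for each $p$ a world $v_p$ that sees all but that of $K_p$. Make $g$ true at $v$ and at every $v_p$. Let each old world also see $v$, and see $v_p$ whenever $p$ was false there. Then $I^*\Vdash\varphi^*$ if and only if $I\Vdash\varphi$.

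We translate tests back, again commuting with the Boolean connectives, by $g^\circ=\bot$ and
$$(\Diamond\theta)^\circ=\begin{cases}\top&\text{if }v\text{ satisfies }\theta,\\ \Diamond\theta^\circ\vee\bigvee\{\neg p\mid v_p\text{ satisfies }\theta\}&\text{otherwise,}\end{cases}$$
where an empty disjunction is omitted. By induction, $I^*\Vdash\psi$ if and only if $I\Vdash\psi^\circ$.

For each $p$ added in the second case, some atom $\Diamond\theta'$ of $\theta$ distinguishes $v_p$ from $v$. Then $K_p$ is the only path satisfying $\theta'$, so each atom accounts for at most one $p$. Thus $|\psi^\circ|\le2|\psi|$. A tree for the translated rules therefore gives a tree of at most twice the cost for the original ones. ∎

**Theorem 1 (lower bound for correct rule sets).** *For all sufficiently large $k$, there are correct two-class rule sets of size at most $k$ whose cost is:*

1. *$2^{\Omega(k/\log k)}$, over $2^{O(k)}$ letters;*
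2. *$2^{\Omega(\sqrt{k/\log k})}$, over one letter;*
3. *$\Omega((k/\log k)^{d-1})$, with depth $d$ and over $k^{O(d)}$ letters, for each fixed $d\ge2$.*

*Proof.* We apply Lemmas 3 and 4. The set $\mathcal R_{2,d}$ has size $O(d\log d)$ and cost at least $2^d$, which gives (1). Lemma 5 turns it into a set of size $O(d^2\log d)$ and cost at least $2^{d-1}$, which gives (2). For fixed $d$, the set $\mathcal R_{r,d-1}$ has size $O(r\log r)$ and cost at least $r^{d-1}$, which gives (3). ∎

We now show that a superpolynomial gap, over at most exponentially many letters, needs unbounded depth. As in the protocol of Aho, Ullman, and Yannakakis [2], we repeatedly eliminate a fraction of the candidate rules. The modal difficulty is that the evidence may lie in a successor that no short formula identifies. We therefore work with sets of models.

**Definition 4 (probe).** *A* probe *is a decision procedure that works on an unknown nonempty set $S$ of models. It asks questions of the form "does some member of $S$ satisfy $\psi$?", and outputs a formula satisfied by some member of $S$. It is* $L$-bounded *if it asks at most $L$ questions, and its questions and output each have size at most $L$.*

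**Lemma 6.** *Let $k,m\ge1$, $d\ge0$, and $0<\varepsilon\le1$. Consider a finite family of* target *formulas of size at most $m$ and depth at most $d$, with nonnegative weights of sum at most 1. Suppose that every model satisfies a formula of size at most $k$ and depth at most $d$ that refutes targets of total weight at least $\varepsilon$. Then there is a $(2km/\varepsilon)^{O((d+1)^2)}$-bounded probe whose output always refutes targets of total weight at least $\varepsilon/2$.*

*Proof.* We use induction on $d$. Let $\eta=\varepsilon/(2k+2)$. The probe maintains a formula $\kappa$, initially $\top$, that is satisfied by some member of $S$. It outputs $\kappa$ as soon as $\kappa$ refutes weight at least $\varepsilon/2$. Until then, it works in rounds.

A term of a target is *alive* if $\kappa$ does not refute it. At the start of a round, divide the weight of each unrefuted target equally among its alive terms, and call the shares *masses*. By hypothesis, every model satisfies a formula of size at most $k$ and depth at most $d$ that refutes alive terms of mass greater than $\varepsilon/2=(k+1)\eta$. We show how to strengthen $\kappa$ so that terms of mass at least $\eta/2$ die.

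*Case 1: for some letter $p$, the alive terms with conjunct $p$ have mass at least $\eta$, and so do those with conjunct $\neg p$.* Ask $\kappa\wedge p$. Conjoin $p$ to $\kappa$ if the answer is yes, and $\neg p$ otherwise.

*Case 2: otherwise.* Choose for each letter a truth value that contradicts a conjunct of alive terms of mass less than $\eta$. Call a formula *heavy* if it has size at most $k$ and depth less than $d$, and it refutes $\beta_\sigma$ for alive terms $\sigma$ of total mass at least $\eta$. Call a model *light* if it satisfies no heavy formula.

Models fall into finitely many classes under agreement on formulas of depth less than $d$. Build a model $M$ whose initial world has the chosen truth values, and whose successors are the initial worlds of light models, one from each class that contains one.

Take a formula for $M$ as above, let $\sigma^*$ be its term true in $M$, and put $\beta=\beta_{\sigma^*}$. By Lemma 2, each alive term $\sigma$ refuted by $\sigma^*$ is refuted for one of three reasons:

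- (a) a letter has opposite signs in $\sigma$ and $\sigma^*$;
- (b) $\gamma\wedge\beta$ refutes $\beta_\sigma$, for some $\Diamond\gamma\in\sigma^*$;
- (c) $\beta$ refutes $\gamma\wedge\beta_\sigma$, for some $\Diamond\gamma\in\sigma$.

Each letter of $\sigma^*$ accounts for mass less than $\eta$ in (a). Each $\Diamond\gamma\in\sigma^*$ accounts for mass less than $\eta$ in (b), because $\gamma\wedge\beta$ holds in a light model and so is not heavy. As $\sigma^*$ has at most $k$ conjuncts, (c) accounts for mass greater than $\eta$. In particular, $d\ge1$, so Case 2 does not arise at the base of the induction.

It follows that $\Box\beta$ refutes alive terms of mass greater than $\eta$. Also, $\beta$ has depth less than $d$ and holds at all successors of the initial world of $M$. Hence every light model satisfies $\beta$.

Ask $\kappa\wedge\Box\beta$. If the answer is yes, conjoin $\Box\beta$ to $\kappa$, and the round is over.

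If the answer is no, let $S'$ consist of the models obtained from members of $S$ that satisfy $\kappa$ by moving the initial world to a successor that falsifies $\beta$. This set is nonempty. A question $\psi$ about $S'$ is the question $\kappa\wedge\Diamond(\neg\beta\wedge\psi)$ about $S$.

Take as new targets the formulas $\beta_\sigma\wedge\neg\beta$, for alive $\sigma$, weighted by their masses. They have size at most $m+k$ and depth at most $d-1$. They meet the hypothesis of the lemma with $\eta$ in place of $\varepsilon$: a model either satisfies a heavy formula, or is light and satisfies $\beta$, which refutes them all. By induction, a probe on $S'$ outputs a formula $\kappa'$ that refutes new targets of weight at least $\eta/2$. Conjoin $\Diamond(\neg\beta\wedge\kappa')$ to $\kappa$. Some member of $S$ satisfies the result. Since each $\sigma$ implies $\Box\beta_\sigma$, terms of mass at least $\eta/2$ die.

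To count the rounds, let target $i$ have weight $w_i$ and $n_i$ alive terms. Consider the potential
$$\sum_iw_i\Big(1+\frac12+\dots+\frac1{n_i}\Big),$$
where the inner sum is 0 if $n_i=0$. It starts at no more than $m+1$, since $n_i\le2^m$. Each round lowers it by at least the mass that dies. So there are at most $2(m+1)/\eta$ rounds.

If the inner probe is $L'$-bounded, a round asks at most $L'+1$ questions. Each question, and the new $\kappa$, is larger than the old $\kappa$ by at most $L'+k+1$. We may therefore take
$$L(d,m,\varepsilon)=1+\frac{2(m+1)}{\eta}\big(L(d-1,m+k,\eta)+k+1\big),\qquad L(-1,\cdot,\cdot)=0.$$
After $j\le d$ steps of this recursion, the last two arguments are $m+jk$ and $\varepsilon(2k+2)^{-j}$. Each of the $d+1$ steps thus contributes a factor $(2km/\varepsilon)^{O(d+1)}$. ∎

**Theorem 2 (upper bound for correct rule sets).** *Let $k\ge2$ and $d\ge1$. Every correct rule set over $\mathcal P$ of size at most $k$ and depth at most $d$ has cost at most $k^{O(d^2)}\log(|\mathcal P|+1)$.*

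*Proof.* After deleting unsatisfiable and equivalent rules, we may assume that there are $(|\mathcal P|+1)^{O(k)}$ rules. Given an instance $I$, we maintain a set of candidates, initially all rules, that contains every rule true in $I$. When all candidates have the same class, we output it.

Otherwise, consider the ordered pairs of candidates of different classes. Weight each candidate by the fraction of pairs in which it comes first. By symmetry, no class has weight above $1/2$. By correctness, every model satisfies a rule, and that rule refutes all candidates of the other classes. So Lemma 6 applies with $m=k$ and $\varepsilon=1/2$.

Run the probe on $S=\{I\}$, where its questions are ordinary tests, and discard the candidates refuted by its output. This costs $k^{O(d^2)}$ and removes at least a quarter of the pairs. After $O(k\log(|\mathcal P|+1))$ repetitions, no pair is left. ∎

## 4 Conflict-Free Rule Sets

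Theorem 2 uses the assumption that every model satisfies a rule, while the propositional argument does not. We show that the assumption is needed already at depth two, even for mutually exclusive rules.

The rules will say that every successor gives two values to a certain argument, while some successor is, elsewhere, the graph of a linear function. The inner product plays its familiar role from communication complexity [8]. That functionality is expensive to express in modal logic is known from [11].

Let $N=2^n$, $D=\mathbb F_2^n\setminus\{0\}$, and $X=D\times\mathbb F_2$. We write $x\cdot u$ for the inner product modulo 2.

**Lemma 7.** *There are models $B_{x,c}$ and formulas $\chi_{x,c}$ and $\xi_u$, for $(x,c)\in X$ and $u\in D$, such that:*

1. *$B_{x,c}\Vdash\chi_{x,c}$, and $\chi_{x,c}$ refutes $\chi_{x',c'}$ whenever $x\ne x'$;*
2. *if $x\cdot u=c$, then $B_{x,c}\Vdash\xi_u$, and otherwise $\chi_{x,c}$ refutes $\xi_u$.*

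*The formulas can have depth 0 and size $O(n^2)$, over $n+1$ letters. If $n=\ell m$ with $m=4^\ell$, they can instead have depth 2 and size $O(m)$, over $O(m)$ letters.*

*Proof.* For the first version, let $B_{x,c}$ be a single world whose letters $p_1,\dots,p_n,z$ spell $(x,c)$, and let $\chi_{x,c}$ describe this valuation. Let $\xi_u$ say that $z$ is the parity of the $p_i$ with $u_i=1$. Splitting the parity recursively into halves gives size $O(n^2)$.

For the second version, cut each vector into $m$ blocks $x_1,\dots,x_m\in\mathbb F_2^\ell$. Use letters $o_1,\dots,o_m$, $e_0,\dots,e_m$, $z$, and $p_a,q_a$ for $a\in\mathbb F_2^\ell$. Identifying truth values with bits, let
$$\begin{aligned}
\theta_x&=\bigwedge_i(o_i\to p_{x_i})\wedge\bigwedge_{a\ne a'}\neg(p_a\wedge p_{a'})\wedge\bigwedge_{a,a'}\big((p_a\wedge q_{a'})\to z=a\cdot a'\big),\\
\chi_{x,c}&=\Diamond\top\wedge\Box\Big(e_0=0\wedge e_m=c\wedge\Box\theta_x\wedge\bigwedge_i\big(\Diamond o_i\wedge copy(e_{i-1}\oplus e_i,o_i,z)\big)\Big),\\
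\xi_u&=\Diamond\Box\bigwedge_i(o_i\to q_{u_i}).
\end{aligned}$$
There are $m$ pairs $(a,a')$, so the sizes are $O(m)$.

The initial world of $B_{x,c}$ has a successor for each $u\in\mathbb F_2^n$ with $x\cdot u=c$. There is at least one, since $x\ne0$. At this successor, $e_i=\sum_{j\le i}x_j\cdot u_j$. It has $m$ successors of its own. The $i$-th satisfies $o_i,p_{x_i},q_{u_i}$ and has $z=x_i\cdot u_i$. All other letters are false. This model satisfies the required formulas.

If $x_i\ne x'_i$, then $\chi_{x,c}\wedge\chi_{x',c'}$ demands a world satisfying $\theta_x$, $p_{x_i}$, and $p_{x'_i}$, which is impossible. If $\chi_{x,c}\wedge\xi_u$ holds, then the successor witnessing $\xi_u$ has $e_{i-1}\oplus e_i=x_i\cdot u_i$ for every $i$. Summing over $i$ gives $c=x\cdot u$. ∎

**Definition 5 (linear rules).** *For $u\in D$, the following rule has as its class the first bit of $u$:*
$$\rho_u=\Box(\Diamond\chi_{u,0}\wedge\Diamond\chi_{u,1})\wedge\Diamond\Box(\xi_u\vee\chi_{u,0}\vee\chi_{u,1}).$$

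These rules are mutually exclusive. Indeed, let $x\ne u$ and $c\ne x\cdot u$. Then $\rho_x\wedge\rho_u$ demands a world satisfying $\chi_{x,c}\wedge(\xi_u\vee\chi_{u,0}\vee\chi_{u,1})$, which Lemma 7 forbids.

For $Z\subseteq X$, let $v_Z$ be a world that sees the initial worlds of the models $B_{x,c}$ with $(x,c)\notin Z$. For a family $\mathcal Z$ of such sets, let $K(\mathcal Z)$ have an initial world that sees the $v_Z$ with $Z\in\mathcal Z$. No letter holds at these new worlds. Call $Z$ *small* if $|Z|\le\sqrt N$, and say that it *mentions* $u$ if it contains $(u,0)$ or $(u,1)$. Define
$$\begin{aligned}
Z_u&=\{(x,c)\in X\mid x\ne u,\ c\ne x\cdot u\},\\
I_*&=K(\{Z\mid Z\text{ is small}\}),\\
I_u&=K(\{Z\mid Z\text{ is small and does not mention }u\}\cup\{Z_u\}).
\end{aligned}$$
Then $I_u\Vdash\rho_u$: none of its sets mentions $u$, and $v_{Z_u}$ witnesses the second conjunct.

**Lemma 8.** *Let $\Phi$ be a set of formulas of total size at most $C$. For all but at most $2C\sqrt N$ vectors $u\in D$, the models $I_u$ and $I_*$ agree on $\Phi$.*

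*Proof.* There are at most $C$ subformulas $\Diamond\theta$ in $\Phi$. For each one that is true in $I_*$, fix a witness $v_Z$. The sets of these witnesses mention at most $C\sqrt N$ vectors, which we exclude.

For each subformula $\Diamond\theta$, let $H_\theta=\{(x,c)\mid B_{x,c}\Vdash\theta\}$. Then $\Diamond\theta$ fails at $v_Z$ exactly when $H_\theta\subseteq Z$. Let $Z'_u$ be the union of the sets $H_\theta$ contained in $Z_u$. The sets $Z_u$ and $Z'_u$ contain the same sets $H_\theta$, so $v_{Z_u}$ and $v_{Z'_u}$ agree on all subformulas of $\Phi$.

A nonempty $H\subseteq X$ is contained in $Z_u$ for at most $N/|H|$ vectors $u$. Indeed, if it is contained in any $Z_u$, its members have distinct first coordinates. These span a space of dimension at least $\log_2|H|$, and containment prescribes the inner product of $u$ with each of them.

Hence $\sum_u|Z'_u|\le CN$. So $Z'_u$ fails to be small for at most $C\sqrt N$ vectors, which we also exclude.

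Let $u$ be a remaining vector. A subformula $\Diamond\theta$ that is true in $I_*$ keeps its witness in $I_u$. If $\Diamond\theta$ is true in $I_u$, its witness either belongs to $I_*$ or is $v_{Z_u}$. In the latter case, $v_{Z'_u}$ is a witness in $I_*$. ∎

For the matching upper bound, we run the argument of Blum and Impagliazzo with uniform interpolants. These are known to have exponential size [6]. We include a proof for our size measure.

**Lemma 9.** *For every formula $\varphi$ and every $T\subseteq\mathcal P$, there is a formula $\varphi^T$ of size at most $10^{|\varphi|}$ such that:*

1. *$\varphi$ implies $\varphi^T$;*
2. *if all letters common to $\varphi$ and $\psi$ are in $T$, and $\varphi^T\wedge\psi$ is satisfiable, then so is $\varphi\wedge\psi$;*
3. *$\varphi^T$ is unchanged, up to equivalence, by permuting the letters outside $T$ in $\varphi$.*

*Proof.* We use induction on the number $e$ of occurrences of letters and $\Diamond$ in $\varphi$. If $e=0$, take whichever of $\top,\bot$ is equivalent to $\varphi$. Otherwise, let
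$$\varphi^T=\bigvee_\sigma\Big(\lambda_\sigma\wedge\Box\beta_\sigma^T\wedge\bigwedge_{\Diamond\gamma\in\sigma}\Diamond(\gamma\wedge\beta_\sigma)^T\Big).$$
Here $\sigma$ ranges over the terms of $\varphi$, and $\lambda_\sigma$ is the conjunction of the propositional conjuncts of $\sigma$ with letters in $T$.

If $\varphi$ has $a\ge1$ atoms, the recursive calls are on formulas with at most $e-a$ such occurrences. So $|\varphi^T|\le2^a(3a+2)10^{e-a}\le10^e$. Properties (1) and (3) follow directly by induction.

For (2), take a model of $\varphi^T\wedge\psi$. Let $\sigma$ index a true disjunct, and let $\sigma'$ be the true term of $\psi$. No letter has opposite signs in $\sigma$ and $\sigma'$. The successors of the initial world provide models of $(\gamma\wedge\beta_\sigma)^T\wedge\beta_{\sigma'}$ for $\Diamond\gamma\in\sigma$, and of $\beta_\sigma^T\wedge\gamma\wedge\beta_{\sigma'}$ for $\Diamond\gamma\in\sigma'$. By induction, $\gamma\wedge\beta_\sigma\wedge\beta_{\sigma'}$ is satisfiable in both cases, and Lemma 2 applies. ∎

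**Theorem 3 (cost of conflict-free rule sets).** *Every conflict-free rule set of size at most $k$, where $k\ge2$, has cost $k^{O(k)}$, whatever its alphabet and depth. For all sufficiently large $k$, there are two-class sets of mutually exclusive rules, of size at most $k$ and over $O(k)$ letters, with depth 4 and cost $k^{\Omega(k)}$. There are also such sets with depth 2 and cost $2^{\Omega(\sqrt k)}$.*

*Proof.* For the lower bounds, let a tree of cost $C$ implement the linear rules. Apply Lemma 8 to the tests that it makes on $I_*$. All but $2C\sqrt N$ of the instances $I_u$ reach the same leaf. Each class contains at least $N/2-1$ of these instances, so $C=\Omega(\sqrt N)$.

The first version of Lemma 7 allows $n=\Theta(\sqrt k)$. The second allows $m=\Theta(k)$, and then $\sqrt N=m^{m/4}$.

For the upper bound, let $I$ be the instance. Start with $T=\emptyset$, and repeat the following $2k+1$ times.

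1. Test $\varphi^T$ for every rule $\varphi$. If all tests fail, $I$ satisfies no rule, and we output any class.
2. Otherwise, choose a rule $\varphi$ with $I\Vdash\varphi^T$, record its class, and add its letters to $T$.

At the end, output the class recorded most often.

Suppose that $I$ satisfies a rule $\psi$. If a round chooses a rule $\varphi$ of another class, then $\varphi^T\wedge\psi$ is satisfiable and $\varphi\wedge\psi$ is not. By Lemma 9(2), that round adds a new letter of $\psi$ to $T$. This happens at most $k$ times, so the class of $\psi$ wins the vote.

Throughout, $|T|\le k(2k+1)$. By Lemma 9(3), a round needs only $(|T|+k+1)^{O(k)}=k^{O(k)}$ tests, each of size at most $10^k$. ∎

## 5 Applications

We now return to the trees of [9]. A *modal forest* consists of modal decision trees together with an arbitrary function that combines their outputs. A single tree is a special case.

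**Corollary 1 (modal trees and forests).** *Consider a modal forest whose trees have heights $h_1,\dots,h_t$, and let $Q=\sum_ih_i^2$.*

1. *If the forest implements $\mathcal R_{r,d}$, then $Q\ge r^d/4$.*
2. *On the dataset $\{I_u\mid u\in D\}$, labeled by the linear rules, it classifies at most $N/2+8Q\sqrt N$ of the $N-1$ instances correctly.*

*In particular, there are correct rule sets of size at most $k$ for which modal decision trees need height $2^{\Omega(k/\log k)}$, and conflict-free ones for which they need height $k^{\Omega(k)}$.*

*Proof.* By Lemma 1, running the trees one after another gives a formula tree of cost at most $4Q$. Apply Lemma 4 for (1). For (2), apply Lemma 8 to the tests made on $I_*$, and note that each class has at most $N/2$ instances. The last statement follows from Theorems 1 and 3. ∎

Thus the efficiency theorem of [9], which is polynomial in the height of a tree, has no counterpart polynomial in the size of correct rules, as long as the instance is accessed by checking formulas.

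Part (2) shows that allowing errors does not help for the linear rules. Every instance of that dataset is singled out by a rule of size at most $k$. Yet polynomially many trees of height polynomial in $k$ achieve accuracy at most $1/2+o(1)$, however they are learned. These instances have doubly exponentially many worlds in $n$, whereas those of Lemma 4 have $r^{O(d)}$.

On the positive side, Theorem 2 applies to every correct rule set of fixed depth. An instance can then be classified by checking formulas of total size polynomial in $k$ and $\log|\mathcal P|$. The theorem bounds the work of one classification, and not the time needed to build the tree.

## 6 Conclusions

We have shown that the polynomial relation between short rules and shallow decision trees does not carry over from propositional to modal logic. For trees with arbitrary tests, it is recovered, up to a factor logarithmic in the alphabet size, when the rules classify every model and have bounded modal depth. Neither condition can be dropped.

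For correct rule sets, two gaps remain. At depth $d$, the exponent lies between $d-1$ and $O(d^2)$. At unbounded depth, the cost lies between $2^{\Omega(k/\log k)}$ and $k^{O(k)}$. We also do not know whether a superpolynomial gap is possible for rules that are both correct and mutually exclusive. Finally, our results concern arbitrary finite Kripke models. The corresponding questions for the temporal and spatial frames used in [9] remain open.
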